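# A Cascade of Book Stacks Makes a Source Two-Faced

Claude

*Autonomous unpublished manuscript*

**Abstract.** The book stack test replaces each letter of a sample by its position in a move-to-front list. The positions belong to the same alphabet as the letters, so they can be fed into a second stack, then a third, and so on. We ask whether such a cascade amplifies a deviation from randomness or hides it, and prove that at nearly all depths it hides it. For every stationary source the limit entropy is the same at all depths. The entropies of finite order, however, rise to a level determined by which letters are possible, whatever their probabilities. In particular, short words become almost uniform for every source with positive conditional probabilities, and for every source on $S$ letters with trivial tail and entropy above $\log(S-1)$. This threshold is sharp. The number of exceptional depths below $K$ is at most a power of $\log K$, and a similar statement holds for nonstationary sources controlled by an adversary.

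## 1. Introduction

Ryabko and Monarev (2005) proposed the book stack test for the hypothesis $H_0$ that the letters of a sample are independent and uniform on an alphabet of size $S$. The letters are kept in a stack. Each observed letter is replaced by its current position and then moved to the top, as in the code of Ryabko (1980) and of Bentley, Sleator, Tarjan and Wei (1986). The same paper introduced two-faced processes, whose short words are uniformly distributed although their entropy is small.

The positions lie in $\{1,\dots,S\}$, and under $H_0$ they are again independent and uniform. So one may pass a sample through $k$ stacks in succession and test the output of the last one. We call $k$ the *depth*. Does a deviation from randomness become easier or harder to see as the depth grows?

There is reason to hope that it becomes easier. No entropy is gained in the cascade. Moreover, when $k=2^j-1$, a cascade of $k$ binary stacks turns the two-faced process $T(k,\pi)$ of Ryabko and Monarev into a biased coin, which the simplest test detects.

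We show that such depths are rare for every source, and that the cascade typically does the opposite: it creates two-faced processes.

Firstly, we attach to each stationary source a number $h^*$, which is at least its entropy $h$ and equals $\log S$ under mild conditions. We prove that at all depths $k<K$, with at most $Cs(\log(2+K/s))^R$ exceptions, the entropy of order $s$ exceeds $h^*-\varepsilon$. No ergodicity or mixing is assumed. When $h^*=\log S$, a typical depth below $K$ therefore shows entropy close to $\log S$ at orders much smaller than $K$, and its true entropy $h$ at orders much larger than $K$.

Secondly, we treat the sources of Santha and Vazirani (1986), in which an adversary chooses the distribution of each letter subject to a lower bound on all probabilities. The adversary can bias any one depth, but cannot bias many at once.

The closest earlier results concern the binary case. For $S=2$ the stack computes $x_t\oplus x_{t-1}$, which is an additive cellular automaton. Miyamoto (1979) and Lind (1984) proved that its iterates take a Bernoulli source to the uniform one in Cesàro mean. This was extended to other sources and other abelian automata by Ferrari, Maass, Martínez and Ney (2000), Pivato and Yassawi (2002), Hellouin de Menibus, Salo and Theyssier (2020), and Sablik and Sepúlveda (2026). These randomization results rely on the group structure. Ryabko (2015) converted binary Bernoulli sources into two-faced ones by a transformation that is also additive modulo 2.

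For $S\ge3$ the book stack is not given by an additive rule. It is not even a cellular automaton, since the position of a letter can depend on arbitrarily distant letters. We know of no earlier convergence result for its iterates, even for an i.i.d. source on three letters.

Our proof compares entropy along the time axis with entropy along the depth axis. This idea comes from the study of measures invariant under two commuting maps; see Rudolph (1990) and, for cellular automata, Host, Maass and Martínez (2003), Pivato (2005) and Tal (2026). In those works invariance forces certain conditional distributions to be uniform on their supports. Here no invariance in depth is available, and we use a counting argument over intervals of depths instead.

Section 2 defines the cascade and gives its elementary properties. Section 3 states the main results. Section 4 contains examples showing in what respects they are sharp. The proofs are in the Appendix.

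## 2. The cascade of book stacks

**2.1. Definitions**

Let $A=\{1,\dots,S\}$ with $S\ge2$, and let $\log=\log_2$. A *stack* is an ordering $q$ of $A$. On receiving a letter $a$, it outputs the position $b$ of $a$ and moves $a$ to the top, which gives a new stack $q'$. We use three properties of this step.

- **(P1)** For fixed $q$, the map $a\mapsto b$ is a permutation of $A$.
- **(P2)** The map $(q,a)\mapsto(q',b)$ is a bijection. Its inverse returns the top letter of $q'$ to position $b$.
- **(P3)** The stack $q'$ determines $a$, which is its top letter.

Let $x=(x_t)_{t\in\mathbb Z}$ be a stationary source over $A$. Its stack $q_t$ lists the letters seen up to time $t$, the most recently seen first, followed by the unseen letters in increasing order. With probability 1, a letter that occurs at all occurs arbitrarily far in the past. Hence $q_t$ is obtained from $q_{t-1}$ and $x_t$ by the step above.

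Put $x^0=x$. For $k\ge0$, let $q^k_t$ be the stack of the process $x^k$, and let $x^{k+1}_t$ be the position of $x^k_t$ in $q^k_{t-1}$. These processes are jointly stationary. By (P1), $x^k_t$ is the image of $x_t$ under a permutation that depends only on the past $x_{<t}$.

For a stationary process $y$ we write
$$h_s(y)=H(y_0\mid y_{-s},\dots,y_{-1}),\qquad h_\infty(y)=\lim_{s\to\infty}h_s(y),$$
and we put $h=h_\infty(x)$. The equality $h_s(y)=\log S$ means that the words of length $s+1$ are uniformly distributed.

**2.2. What the cascade preserves and what it can reveal**

**Claim 1.** *For all $k$ and $s$ we have $h_\infty(x^k)=h$ and*
$$h\le h_s(x^k)\le\frac{H(x_1,\dots,x_{s+1})+k\log S!}{s+1}.$$

*Proof* is given in the Appendix.

So no depth is closer to true randomness than the source itself. The next claim shows that a particular depth can expose a deviation that is invisible in the short words of the source.

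**Claim 2.** *Let $p$ be a distribution on $A$ with all $p(a)\ge\delta>0$, and let $k\ge1$. There is a stationary source $x$, with all conditional probabilities at least $\delta$, whose words of length $k$ are uniformly distributed and for which $x^k$ is i.i.d. with distribution $p$.*

*Proof* is given in the Appendix.

These sources are analogues of the two-faced processes $T(k,\pi)$ over an arbitrary alphabet.

## 3. Two-faced processes generated by the cascade

**3.1. Stationary sources**

Let $N$ be the number of letters $a$ with $P(x_0=a\mid x_{<0})>0$. Let $\mathcal T=\bigcap_n\sigma(x_t:t\le-n)$ be the tail $\sigma$-field, and let $m$ be the largest integer for which $P(N\ge m\mid\mathcal T)>0$. Thus $m$ is a $\mathcal T$-measurable random variable. It is the largest number of choices for the next letter that is compatible with the remote past. Define
$$h^*=E\log m.$$
Since $N\le m$ with probability 1, we have $h\le E\log N\le h^*\le\log S$.

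**Theorem 1.** *Let $x$ be any stationary source and let $\varepsilon>0$. There are constants $C$ and $R$ such that, for every $s\ge1$, among any $K$ consecutive depths at most*
$$C\,s\,\bigl(\log(2+K/s)\bigr)^R\tag{1}$$
*depths $k$ satisfy $h_s(x^k)\le h^*-\varepsilon$.*

*If $P(x_0=a\mid x_{<0})\ge\delta>0$ almost surely for all $a$, then $h^*=\log S$, and $C$ and $R$ can be chosen to depend only on $S$, $\delta$ and $\varepsilon$.*

*Proof* is given in the Appendix.

**Comment 1.** Suppose that $\mathcal T$ is trivial, as it is for irreducible aperiodic Markov chains and functions of them. Then $m$ is a constant and $m\ge\lceil2^h\rceil$. So the cascade rounds the apparent entropy up, at least to the logarithm of the next integer.

**Comment 2.** The idea of the proof is as follows. We mark some letters of the source as *fresh*, meaning that they were drawn uniformly from $m$ possibilities. A fresh letter is equally unpredictable at every depth. So a depth that shows too little entropy gives information about which letters were fresh.

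The marks are common to all depths, and $L$ marks contain at most $L$ bits. Hence many such depths must help to predict one another, and together they show an entropy that is lower by a fixed amount. This loss can be repeated only a bounded number of times.

**3.2. Consequences for testing**

**Corollary 1.** *Suppose that one of the following conditions holds:*

*(i) $P(x_0=a\mid x_{<0})>0$ almost surely for every $a$;*

*(ii) $\mathcal T$ is trivial and $P(N=S)>0$. The latter is automatic if $h>\log(S-1)$.*

*Then $h^*=\log S$, and for every $\varepsilon>0$ the following statements hold as $K\to\infty$.*

*(a) If $s=o(K)$, then $h_s(x^k)>\log S-\varepsilon$ for all but $o(K)$ depths $k<K$. If $s/K\to\infty$, then $h_s(x^k)\to h$ uniformly in $k<K$.*

*(b) For every $n$ there is an $R$ such that, for all but $O((\log K)^R)$ depths $k<K$, every test of $H_0$ of level $\alpha$ applied to $x^k_1\dots x^k_n$ rejects with probability at most $\alpha+\varepsilon$.*

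*(c) If $x^k$ has the same distribution as $x$ for some $k\ge1$, then $x$ satisfies $H_0$.*

*Proof* is given in the Appendix.

Part (a) says that the output is two-faced, and that its two faces meet at word lengths proportional to the depth. Part (b) concerns a fixed sample size. At a fixed depth, a test based on a universal code still detects an ergodic source with $h<\log S$ as the sample grows, by Claim 1.

**3.3. Nonstationary sources**

Now let $x_1x_2\dots$ be any random sequence such that
$$P(x_t=a\mid x_1,\dots,x_{t-1})\ge\delta>0\quad\text{for all }t\text{ and }a.\tag{2}$$
Start the stacks in arbitrary orders. Let $\hat h_s(k,T)$ be the empirical entropy of order $s$ of $x^k_1\dots x^k_T$. This is the conditional entropy of the last letter, given the others, in a uniformly chosen subword of length $s+1$.

**Theorem 2.** *Let $\varepsilon>0$, and let $C$ and $R$ be the constants of Theorem 1 for $S,\delta,\varepsilon$. Under (2), the following holds with probability 1. For all $s,K\ge1$ and all sufficiently large $T$, the number of depths $k<K$ with $\hat h_s(k,T)\le\log S-\varepsilon$ does not exceed (1).*

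*Proof* is given in the Appendix.

## 4. Examples

**4.1. Independent letters.** Let $x$ be i.i.d., with exactly $m$ letters of positive probability. Then $h^*=\log m$, and $x^k$ takes values in $\{1,\dots,m\}$ for $k\ge1$. So, along a set of depths of density 1, the distribution of $x^k$ converges weakly to that of a fair die with $m$ faces.

The order test of Ryabko and Monarev, which ranks letters by their counts, behaves quite differently. If the probabilities are distinct, its ranking eventually stops changing. Its iterates then only relabel the letters.

**4.2. The entropy threshold is sharp.** Let $S\ge3$, and let $x_t$ be uniform among the letters different from $x_{t-1}$. This chain uses all $S$ letters, has trivial tail, and has entropy $\log(S-1)$. Here $x^1$ is i.i.d. uniform on $\{2,\dots,S\}$, and every later $x^k$ is i.i.d. uniform on $\{1,\dots,S-1\}$. So the inequality $h>\log(S-1)$ in Corollary 1 cannot be weakened.

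**4.3. The tail matters.** Let $S=2$, and write the letters and positions as $0$ and $1$. Then
$$x^k_t=\sum_{u=0}^k\binom ku x_{t-u}\pmod2.\tag{3}$$
Let every second letter of $x$ be $0$ and let the others be fair coin flips, with a random phase. This source is ergodic, and $h=h^*=1/2$.

At even depths every second letter is still $0$, and at odd depths the letters come in equal pairs. Hence a word of length $n$ has entropy at most $n/2+2$, and $h_s(x^k)\le1/2+2/(s+1)$ for all $k$. So the triviality of $\mathcal T$ in condition (ii) cannot be replaced by ergodicity.

**4.4. The number of exceptional depths.** Let $x$ be a biased coin with $E(-1)^{x_t}=\rho$, where $0<|\rho|<1$. If $k$ has $r$ ones in its binary expansion, then (3) has $2^r$ odd coefficients. Hence $H(x^k_0)=1-\varepsilon_r$, where $\varepsilon_r>0$ depends only on $r$ and $\rho$.

For $0\le u<s$ and $u\le k$, the letter $x^k_0$ is the sum of $x^{k-u}_0$ and a function of the $u$ preceding letters of $x^{k-u}$. So $h_s(x^{k-u})\le1-\varepsilon_r$.

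Let $s$ be a power of 2, let $K=2^ps$, and let $k$ run over the multiples of $s$ below $K$ with $r\ge1$ ones. We obtain at least $s\binom pr$ depths below $K$ at which $h_s\le1-\varepsilon_r$. Thus the form of (1) cannot be improved in general, and $R$ must grow as $\varepsilon\to0$.

Two questions remain open. We do not know whether an i.i.d. source with at least three possible letters can have infinitely many exceptional depths. Also, when $h^*<\log S$, Theorem 1 gives only a lower bound, and we do not identify the limiting process in general.

## 5. Appendix

We use the chain rules for entropy and information, and Pinsker's inequality $D(Q\|P)\ge\frac{\log e}{2}\|P-Q\|_1^2$ (Cover and Thomas, 2006). Put $\sigma=\log S!$.

*Proof* of Claim 1. Given the stacks $q^0_0,\dots,q^{k-1}_0$, the words $x_1\dots x_n$ and $x^k_1\dots x^k_n$ determine each other, by (P1). So their entropies differ by at most $k\sigma$. This gives $h_\infty(x^k)=h$. The inequalities follow because $h_\infty(y)\le h_s(y)\le H(y_1,\dots,y_{s+1})/(s+1)$ for every stationary $y$. The claim is proved.

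*Proof* of Claim 2. Let $y$ be stationary, with conditional probabilities at least $\delta$ and with uniform words of length $n\ge0$. Take a uniformly random stack $q_0$ independent of $y$. Let $q_t$ be obtained from $q_{t-1}$ by moving the letter at position $y_t$ to the top, and call this letter $z_t$.

For fixed $y_t$ this operation permutes the set of stacks. So it defines $q_t$ for all $t\in\mathbb Z$, and each $q_t$ is uniform and independent of $y$. It follows that $z$ is stationary.

The pair $(q_{t-1},y_{<t})$ determines $z_{<t}$, and given this pair every value of $z_t$ has probability at least $\delta$. Thus the conditional probabilities of $z$ are at least $\delta$. All letters occur in $z$, so $q_t$ is the stack of $z$ and $z^1=y$.

The letter $z_1$ is the top of $q_1$ and is uniform. Given $q_1$, the word $z_2\dots z_{n+1}$ is a bijective image of the uniform word $y_2\dots y_{n+1}$. So the words of length $n+1$ in $z$ are uniform.

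Start with the i.i.d. source with distribution $p$ and $n=0$, and apply this construction $k$ times. The claim is proved.

*Proof* of Theorem 1. Throughout this proof $\mathsf H$ and $\mathsf I$ denote entropy and mutual information **conditional on $\mathcal T$**. Since $\mathcal T$ is invariant under the time shift, so are these quantities.

For a nonempty interval of depths $J=[i,j)$, put
$$W^J_t=(q^i_t,\dots,q^{j-1}_t),\qquad F(J)=\mathsf H(x^i_0\mid W^J_{-1}).$$

**Lemma 1.** *Let $J=[i,j)$.*

*(a) The pairs $(W^J_{t-1},x^i_t)$ and $(W^J_t,x^j_t)$ determine each other.*

*(b) $W^J_t$ determines $x^i_{t-|J|+1},\dots,x^i_t$. Hence $h_s(x^k)\ge F([k,k+s))$.*

*(c) $F(J)=\mathsf H(x^j_0\mid W^J_0)$, and $F(J')\le F(J)$ whenever $J\subset J'$.*

*Proof.* Part (a) follows by applying (P2) to the stacks $i,\dots,j-1$ in turn.

By (P3), $W^J_t$ determines $x^i_t$ and $x^{j-1}_t$. If $|J|>1$, then by (a) it also determines $W^{[i,j-1)}_{t-1}$. Induction on $|J|$ gives (b).

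By (a),
$$\mathsf H(W^J_{-1})+\mathsf H(x^i_0\mid W^J_{-1})=\mathsf H(W^J_0)+\mathsf H(x^j_0\mid W^J_0).$$
The first terms on the two sides are equal by stationarity, which gives the formula in (c). The definition of $F$ shows that it cannot increase when $j$ increases. The new formula shows that it cannot increase when $i$ decreases. The lemma is proved.

Next we define the fresh letters. Let $p_t(a)=P(x_t=a\mid x_{<t})$, and let $N_t$ and $m_t$ be the time shifts of $N$ and $m$. If $N_t=m_t$, let $d_t$ be the smallest positive value of $p_t$. Otherwise put $d_t=0$. In the case where all $p_t(a)\ge\delta$, we take $d_t=\delta$ instead.

Let the variables $U_t$ be independent, uniform on $[0,1]$, and independent of $x$. Put $\xi_t=1$ if $U_t<d_t/p_t(x_t)$, and $\xi_t=0$ otherwise. Then $P(\xi_0=1,x_0=a\mid x_{<0})=d_0$ for each of the $N$ possible letters $a$.

The letter $x^i_0$ is the image of $x_0$ under a permutation determined by $x_{<0}$. Therefore, for all $i$ and $b$,
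$$P(\xi_0=1,\ x^i_0=b\mid x_{<0})\le\frac1m\,P(\xi_0=1\mid x_{<0}).\tag{4}$$
By the definition of $m$, the variable $\beta=P(\xi_0=1\mid\mathcal T)$ is almost surely positive.

For $J=[i,j)$ and $L\ge1$, define
$$F_L(J)=\frac1L\sum_{t=1}^L\mathsf H(x^i_t\mid W^J_{t-1},Z),\qquad Z=(\xi_1,\dots,\xi_L).$$
The next lemma bounds this quantity from below on average.

**Lemma 2.** *Let $\mathcal J$ be a nonempty family of subintervals of an interval $J^*$, with lengths at most $n$ and with distinct right endpoints. Then*
$$\frac1{|\mathcal J|}\sum_{J\in\mathcal J}F_L(J)\ \ge\ F(J^*)-\frac{n\sigma}L-\frac L{|\mathcal J|}.$$

*Proof.* Let $J=[i,j)\in\mathcal J$. By Lemma 1(a),
$$\mathsf H(W^J_{t-1}\mid Z)+\mathsf H(x^i_t\mid W^J_{t-1},Z)=\mathsf H(W^J_t\mid Z)+\mathsf H(x^j_t\mid W^J_t,Z).$$
Sum over $t=1,\dots,L$. The first terms telescope, and $\mathsf H(W^J_0\mid Z)\le n\sigma$. Hence
$$F_L(J)\ge\frac1L\sum_{t=1}^L\mathsf H(x^j_t\mid W^J_t,Z)-\frac{n\sigma}L.\tag{5}$$

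Let $i^*$ be the left endpoint of $J^*$, and write $V^j_t=W^{[i^*,j)}_t$. By Lemma 1(c) and (P3),
$$
\begin{aligned}
\mathsf H(x^j_t\mid W^J_t,Z)&\ge\mathsf H(x^j_t\mid V^j_t,Z)\\
&=F([i^*,j))-\mathsf I(x^j_t;Z\mid V^j_t)\\
&\ge F(J^*)-\mathsf I(q^j_t;Z\mid V^j_t).
\end{aligned}\tag{6}
$$
Since $V^{j+1}_t=(V^j_t,q^j_t)$, the chain rule gives, for each $t$,
$$\sum_{j>i^*}\mathsf I(q^j_t;Z\mid V^j_t)\le\mathsf H(Z)\le L.$$
The intervals of $\mathcal J$ have distinct values of $j$. So averaging (5) and (6) over $\mathcal J$ proves the lemma.

We now show that, on an interval of low entropy, knowing the marks lowers the entropy by a fixed amount.

**Lemma 3.** *There are $\eta>0$ and an integer $c\ge1$, depending only on the source and $\varepsilon$, with the following property. Let $\ell\ge1$ be an integer, and let $J=[i,j)$ satisfy $|J|\le2\ell$ and $F(J)\le h^*-\varepsilon$. Then*
$$F_L(J')\le F(J)-\eta$$
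*for every $J'=[i,j')$ with $|J'|\ge c\ell$ and every $L$ divisible by $c\ell$. If all conditional probabilities are at least $\delta$, then $\eta$ and $c$ depend only on $S$, $\delta$ and $\varepsilon$.*

*Proof.* **Step 1: one mark.** Let $P$ be the conditional distribution of $(W^J_{-1},x^i_0)$ given $\mathcal T$. Let $Q$ be its conditional distribution given $\mathcal T$ and $\xi_0=1$. Since $W^J_{-1}$ is a function of $x_{<0}$, inequality (4) gives $Q(w,b)\le Q(w)/m$.

Let $\Delta=\sum_{w,b}P(w,b)\log\bigl(mP(b\mid w)\bigr)$. Then $\Delta\le\log S$ and $E\Delta=h^*-F(J)\ge\varepsilon$. Using $\log u\le(u-1)^+\log e$, we obtain
$$
\begin{aligned}
\Delta&\le m\log e\sum_{w,b}\Bigl(P(w,b)-\frac{P(w)}m\Bigr)^+\\
&\le m\log e\sum_{w,b}\Bigl(|P(w,b)-Q(w,b)|+\frac{|P(w)-Q(w)|}m\Bigr)\\
&\le(m+S)\log e\,\|P-Q\|_1\le3S\,\|P-Q\|_1.
\end{aligned}
$$
Mutual information is the average divergence of the conditional distributions from the unconditional one. Keeping only the term with $\xi_0=1$ and applying Pinsker's inequality, we get
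$$\mathsf I(\xi_0;W^J_{-1},x^i_0)\ge E\bigl[\beta D(Q\|P)\bigr]\ge\frac{E[\beta(\Delta^+)^2]}{13S^2}.$$

Choose $\beta_0>0$ so that the event $\{\beta<\beta_0\}$ has probability at most $\varepsilon/(2\log S)$. Then $E[\Delta^+\mathbf 1_{\beta\ge\beta_0}]\ge\varepsilon/2$, and Jensen's inequality yields
$$\mathsf I(\xi_0;W^J_{-1},x^i_0)\ge\gamma,\qquad\text{where }\gamma=\frac{\beta_0\varepsilon^2}{52S^2}.\tag{7}$$

**Step 2: a block of marks.** For $g\ge1$, the marks $\xi_{\le-g}$ are functions of $x_{\le-g}$ and $U_{\le-g}$, and $U_{\le-g}$ is independent of $(x,\xi_0)$. Hence
$$\mathsf I(\xi_0;\xi_{\le-g})\le H(\xi_0\mid\mathcal T)-H(\xi_0\mid x_{\le-g}).$$
The right side tends to $0$ as $g\to\infty$, by backward martingale convergence. Fix $g$ for which it is at most $\gamma/2$. Put $\eta=\gamma/(4g)$, and let $c$ be the least multiple of $g$ with $c\ge2\sigma/\eta$.

If all conditional probabilities are at least $\delta$, then $P(\xi_0=1\mid x_{<0})=S\delta$ is constant. In that case we take $\beta_0=S\delta$ and $g=1$, which proves the assertion about the constants.

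Let $n=c\ell$ and $Y=(W^J_0,x^i_1,\dots,x^i_n)$. By Lemma 1(a), $W^J_0$ and $x^i_1,\dots,x^i_{t-1}$ determine $W^J_{t-1}$. Therefore
$$\mathsf H(Y)\le2\ell\sigma+nF(J)\le n\bigl(F(J)+\eta\bigr).\tag{8}$$
Also $Y$ determines $(W^J_{t-1},x^i_t)$ for $1\le t\le n$. So (7) gives $\mathsf I(\xi_t;Y)\ge\gamma$ for these $t$. Using only the marks $\xi_g,\xi_{2g},\dots,\xi_n$, we find
$$
\begin{aligned}
\mathsf I(\xi_1,\dots,\xi_n;Y)&\ge\sum_{u=1}^{n/g}\mathsf I(\xi_{ug};Y\mid\xi_g,\dots,\xi_{(u-1)g})\\
&\ge\sum_{u=1}^{n/g}\Bigl(\mathsf I(\xi_{ug};Y)-\mathsf I(\xi_{ug};\xi_g,\dots,\xi_{(u-1)g})\Bigr)\\
&\ge\frac ng\cdot\frac\gamma2=2n\eta.
\end{aligned}
$$
Subtracting this from (8) gives
$$\mathsf H(x^i_1,\dots,x^i_n\mid\xi_1,\dots,\xi_n)\le\mathsf H(Y\mid\xi_1,\dots,\xi_n)\le n\bigl(F(J)-\eta\bigr).\tag{9}$$

**Step 3: the longer interval.** Divide $1,\dots,L$ into blocks of length $n$. Since $|J'|\ge n$, Lemma 1(b) shows that $W^{J'}_{t-1}$ determines the letters of $x^i$ that precede $t$ in its block. The variable $Z$ contains the marks of that block.

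So the sum of $\mathsf H(x^i_t\mid W^{J'}_{t-1},Z)$ over one block is at most the left side of (9). Averaging over the blocks proves the lemma.

We combine the last two lemmas. Put
$$\nu=\lceil2(4\sigma+c)/\eta\rceil,\qquad M_0=\nu^2+c+1.$$
The *hull* of a collection of intervals is the smallest interval containing them all.

**Lemma 4.** *Let $v\le h^*-\varepsilon$. Suppose that $M_0$ disjoint intervals have lengths in $[\ell,2\ell)$, and that $F\le v$ on each of them. Then their hull $J^*$ satisfies $F(J^*)\le v-\eta/2$.*

*Proof.* Number the intervals $[i_r,j_r)$ from left to right. Then $j_{r+1}\ge j_r+\ell$. Let $\mathcal J$ consist of the intervals
$$[\,i_r,\ j_r+c\ell+u),\qquad1\le r\le\nu^2,\quad0\le u<\ell.$$
They lie in $J^*$, because $j_{r+c+1}\ge j_r+(c+1)\ell$. Their $\nu^2\ell$ right endpoints are distinct, and their lengths lie between $c\ell$ and $(c+3)\ell\le4c\ell$.

Take $L=\nu c\ell$. By Lemma 3, $F_L\le v-\eta$ on every member of $\mathcal J$. By Lemma 2,
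$$F(J^*)\le v-\eta+\frac{4\sigma}\nu+\frac c\nu\le v-\frac\eta2.$$
The lemma is proved.

We can now finish the proof of the theorem. Fix $s$ and a set of $K$ consecutive depths. Call the interval $[k,k+s)$ *bad* if $k$ belongs to this set and $h_s(x^k)\le h^*-\varepsilon$. By Lemma 1(b), $F\le h^*-\varepsilon$ on every bad interval.

The hull of any nonempty collection of bad intervals has length between $s$ and $K+s$. This length lies in one of the classes $[2^ps,2^{p+1}s)$, $0\le p<\Lambda$, where
$$\Lambda=1+\lfloor\log(1+K/s)\rfloor\le2\log(2+K/s).$$
Put $M=M_0\Lambda$. We claim that the hull $J^*$ of any $M^r$ disjoint bad intervals satisfies
$$F(J^*)\le h^*-\varepsilon-r\eta/2.\tag{10}$$

This is true for $r=0$. Given $M^{r+1}$ disjoint bad intervals, order them from left to right and divide them into $M$ consecutive groups of $M^r$ intervals. The hulls of the groups are disjoint, and they satisfy (10) by induction. At least $M_0$ of these hulls have lengths in the same class. Lemma 4 and the monotonicity of $F$ then give (10) with $r+1$ in place of $r$.

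Let $R=\lfloor2(\log S)/\eta\rfloor+1$. For $r=R$ the right side of (10) is negative, whereas $F\ge0$. So there are fewer than $M^R$ disjoint bad intervals.

Bad intervals whose left endpoints are congruent modulo $s$ are disjoint. Hence the total number of bad intervals is less than $sM^R$. This gives (1) with $C=(2M_0)^R$. The theorem is proved.

*Proof* of Corollary 1. Under (i) we have $N=m=S$. Under (ii) the variable $m$ is constant and equals $S$. Since $h\le E\log N$, the inequality $h>\log(S-1)$ implies $P(N=S)>0$.

Part (a) follows from Theorem 1 and Claim 1, because (1) is $o(K)$ when $s=o(K)$.

For (b), the divergence of the distribution of $x^k_1\dots x^k_n$ from the uniform distribution is
$$n\log S-H(x^k_1,\dots,x^k_n)\le n\bigl(\log S-h_n(x^k)\bigr).$$
Apply Theorem 1 with $s=n$ and with $\varepsilon^2/n$ in place of $\varepsilon$, and then use Pinsker's inequality.

In (c), the processes at the depths $k,2k,3k,\dots$ all have the distribution of $x$. These depths have positive density, so Theorem 1 forces $h_s(x)=\log S$ for every $s$. The corollary is proved.

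*Proof* of Theorem 2. Let $n_T(u)$ be the number of occurrences of a word $u$ in $x_1\dots x_T$. By (2) and the strong law for bounded martingale differences, with probability 1 we have
$$n_T(ua)\ge\delta\,n_T(u)-o(T)\quad\text{for all words }u\text{ and letters }a.\tag{11}$$

Fix a realization satisfying (11), and suppose that the assertion fails for some $s$ and $K$ and infinitely many $T$. Pass to a subsequence on which the set of depths $k<K$ with $\hat h_s(k,T)\le\log S-\varepsilon$ is constant. Pass to a further subsequence on which the frequencies of all finite patterns in the array $(x^k_t,q^k_t)_{k\le K}$ converge.

The limiting frequencies define a stationary array that obeys the stack rule. By (11) and martingale convergence, its source has all conditional probabilities at least $\delta$. Hence every letter occurs in its past, and the stack rule forces $q^0_t$ to be the stack defined in Section 2.1. By (P1), the process at depth 1 also has conditional probabilities at least $\delta$. By induction, the whole limiting array is the cascade of its source.

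Along the subsequence, $\hat h_s(k,T)$ converges to the entropy of order $s$ at depth $k$ of this cascade. So the number of depths $k<K$ at which this entropy is at most $\log S-\varepsilon$ exceeds (1). This contradicts Theorem 1. The theorem is proved.
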